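# Budgeting for Causal Discovery under Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a causal graph generally takes experiments, and experiments often disturb more variables than intended. In this off-target setting, Choo, Shiragur and Uhler approximate the cost of verifying one graph on $n$ vertices within $O(\log n)$. They also recover an unknown graph at $O(\log^4 n)$ times the largest verification cost in its Markov equivalence class. However, their algorithm never computes this benchmark, so it does not say what a search will cost.

We prove that neither the benchmark nor the optimal search cost can be approximated within $\log^{3-\varepsilon} n$, unless NP has quasi-polynomial time algorithms. Hence the exponent 4 cannot be lowered below 3 by an efficient algorithm that states its budget in advance. For the benchmark we give a matching quasi-polynomial time $O(\log^2 n\log k)$-approximation, where $k$ is the number of actions, and we show that the dependence on $k$ is necessary. The same barrier applies to the cost actually paid by two-round designs.

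## 1 Introduction

Causal relationships are commonly represented by a directed acyclic graph (DAG). Observational data determine this DAG only up to Markov equivalence, and a large literature asks how to orient the remaining edges with few interventions. Two tasks are distinguished [CSB22]. In *verification* one confirms a proposed DAG, and in *search* one identifies the true DAG $G^*$ without a proposal.

Choo, Shiragur and Uhler [CSU24] studied both tasks when each available action intervenes on a random set of vertices. They showed that $\Theta(\log n)$ is the best polynomial time approximation ratio for the verification cost $\overline\nu(G)$ of a given DAG. For search they adopted the benchmark of [CS23],
$$\overline\nu^{\max}=\max_{G\in[G^*]}\overline\nu(G),$$
where $[G^*]$ is the equivalence class. Their algorithm has expected cost $O(\overline\nu^{\max}\log^4 n)$.

### 1.1 The budgeting problem

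An experimenter who must secure resources beforehand needs this guarantee as a number. For unit-cost, single-vertex, on-target interventions, such a number is easy to obtain. The verification number is then efficiently computable [CSB22] and varies by at most a factor of two over the class [CGB23].

With off-target actions, verification costs can differ by a factor of $\Omega(n)$ within one class [CSU24], and the class can be exponentially large. We ask how accurately the necessary budget can be computed from the essential graph and the actions.

### 1.2 Our contributions

1. We prove that the budget cannot be efficiently estimated within $\log^{3-\varepsilon}n$, even with at most $n$ actions. With more actions, no fixed power of $\log n$ is attainable. The best earlier bound that we know of is $(1-\varepsilon)\ln n$, from the reduction in [CSU24].
2. We give a quasi-polynomial time algorithm showing that these exponents are optimal for $\overline\nu^{\max}$.
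3. We prove that efficient two-round designs must sometimes spend $\log^{3-\varepsilon}n$ times as much as the best two-round design.

**Outline of paper.** Section 2 collects definitions and earlier work, and Section 3 states the results. The lower bounds are in Section 4 and the algorithm is in Section 5. Section 6 concludes. Two proofs are deferred to Appendix A.

## 2 Preliminaries and related work

Logarithms are binary unless written $\ln$. QP and BPQP denote deterministic and bounded-error randomized time $2^{\mathrm{polylog}}$ in the input length. For a vertex set $U$, we write $N(U)$ for the vertices outside $U$ with a neighbor in $U$.

An orientation of a graph is *moral* if it is acyclic and has no v-structure, so that every parent set $\mathrm{Pa}(v)$ is a clique. An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. The set of covered edges of $G$ is $C(G)$.

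We use the following standard facts [Chi95, AMP97, HB12]. The unoriented edges of an essential graph form a chordal graph $H$, and every undirected chordal graph is an essential graph. The DAGs in the class correspond exactly to the moral orientations of $H$. Covered edges lie in $H$, and neighbors in $H$ have the same parents in the essential graph. Thus $C(G)$ can be computed from the orientation of $H$ alone.

An *instance* consists of an essential graph on $n$ vertices and $k\ge2$ actions. Action $i$ has weight $w_i>0$ and intervenes on an observed set $S$, drawn afresh from its own distribution. This reveals the orientation of every edge that $S$ *cuts*, meaning every edge with exactly one endpoint in $S$. The probability $c_i(e)$ that action $i$ cuts $e$ is given. We assume that every edge of $H$ can be cut by some action.

A DAG $G$ becomes fully oriented exactly when all of $C(G)$ has been cut [CSB22], and $\overline\nu(G)$ is the least expected cost of doing so. Let $\mathrm{OPT}$ be the optimal worst-case expected cost of an adaptive search policy. Then $\overline\nu^{\max}\le\mathrm{OPT}$.

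A vector $x\in\mathbb R^k_{\ge0}$ *serves* an edge set $T$ if $\sum_i c_i(e)x_i\ge1$ for all $e\in T$. Let $\lambda(T)$ be the minimum of $w\cdot x$ over such vectors.

**Theorem 1** ([GV06, CSU24]). *Every DAG $G$ in the class satisfies $\lambda(C(G))\le\overline\nu(G)\le O(\log n)\,\lambda(C(G))$.*

**Theorem 2** (Online fractional covering [BN09]). *A deterministic polynomial time algorithm receives edges one at a time and maintains a coordinatewise nondecreasing vector $x$, initially zero. At all times $x$ serves the set $T$ received so far, and $w\cdot x\le O(\log k)\,\lambda(T)$.*

A *label cover* instance is a bipartite graph $(L,R,E)$ with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. We always write edges as $e=uv$ with $u\in L$. A labeling $(a_v)$ satisfies $e$ if $\pi_e(a_u)=a_v$.

**Theorem 3** ([ALM+98, Raz98, Fei98]). *Given a Boolean formula $\phi$ of size at most $m$ and $\delta\le1/2$, one can construct in time $m^{O(\log(1/\delta))}$ a $d$-regular label cover instance with $d,|\Sigma|\le\delta^{-O(1)}$. If $\phi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\delta$ fraction of the edges.*

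To obtain equal degrees on both sides, take three copies of each clause and five of each variable in Feige's 3SAT-5 game before applying parallel repetition.

Computing $\overline\nu^{\max}$ is a *max-min covering* problem, in which one seeks the demand set that is costliest to cover. Under a cardinality constraint, with $n$ elements and $k$ sets, the known hardness is $\Omega(\log n+\log k/\log\log k)$ [FJMM07] and an $O(\log n+\log k)$-approximation exists [GNR09]. So the two logarithms do not multiply there. Greedily maximizing the cost of an online algorithm is an idea of [FJMM07], extended to matroids and $p$-systems in [GNR10].

We combine that idea with recursive greedy [CP05, GN22], using a balanced decomposition of a dynamic program as in [BLR25]. Our dynamic program is related to clique picking [WBL21].

The three gadgets in our lower bound adapt ideas from [FJMM07], from the group Steiner tree hardness of [HK03], and from the set cover hardness of [LY94]. A construction close to our second gadget gives $\tilde\Omega(\log^2 n)$ hardness for $\ell_\infty$-shortest path [CMM26]. That work studies the largest value of a branching process, whereas we need its survival probability. Our new steps are to multiply the three gaps and to realize the product in a Markov equivalence class. The final self-reduction is Selman's [Sel79].

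## 3 Results

**Estimating the budget.** One definition lets us treat several tasks at once.

**Definition 4.** An *$\alpha$-estimate* for an instance is a number $B$ with $\overline\nu^{\max}\le B\le\alpha\cdot\mathrm{OPT}$.

An $\alpha$-approximation of either $\overline\nu^{\max}$ or $\mathrm{OPT}$ yields an $\alpha$-estimate. So does a search algorithm that first announces a number $B\le\alpha\,\overline\nu^{\max}$ and then spends at most $B$ in expectation on every DAG in the class.

**Theorem 5.** *Fix $\varepsilon>0$ and an integer $\kappa\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial time algorithm computes a $(\log n)^{2+\kappa-\varepsilon}$-estimate on all instances with $\log k\le\log^\kappa n$. This holds even when the essential graph is a split graph and all actions are deterministic with unit weight.*

The case $\kappa=1$ gives $\log^{3-\varepsilon}n$ with $k\le n$. Taking $\kappa=3$ shows that, for unrestricted $k$, even the $O(\log^4 n)$ guarantee of [CSU24] cannot be turned into an announced budget.

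Informally, the three logarithms come from:

1. making consistent choices in many parts of the DAG;
2. making those choices at many nested scales;
3. choosing actions once the DAG is fixed.

For the benchmark there is no fourth source of difficulty.

**Theorem 6.** *A deterministic algorithm, running in time $n^{O(\log n)}$ times a polynomial in the input length, finds a DAG $\widehat G$ in the class and a number $B$ with*
$$\overline\nu^{\max}\le B\le O(\log^2 n\,\log k)\cdot\overline\nu(\widehat G).$$
*It applies to all essential graphs, weights and action distributions, and uses only the cut probabilities.*

When $\log k\le\log^\kappa n$, this ratio is $O(\log^{2+\kappa}n)$. So the exponent in Theorem 5 is optimal for every $\kappa$.

**Two-round search.** Suppose that actions are deterministic. A *two-round policy* performs one batch of actions, observes the result, and performs a second batch, after which the DAG must be fully oriented. Let $\mathrm{OPT}_2$ be the least worst-case cost of such a policy.

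**Theorem 7.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no deterministic quasi-polynomial time two-round algorithm has worst-case cost at most $\log^{3-\varepsilon}n\cdot\mathrm{OPT}_2$ on all instances with $k\le n$ weighted deterministic actions.*

**Remark about fully adaptive search.** Theorem 5 does not restrict a fully adaptive algorithm that announces nothing. On its hard instances, the policy of Lemma 8 with greedy set cover runs in polynomial time and is $O(\log n)$-competitive. On these instances it is therefore harder to predict the cost of a good search than to carry one out.

## 4 Lower bounds

### 4.1 Equivalence classes encode chains

A *chain system* $\mathcal P$ is a finite poset $(P,\prec)$ with a family $\mathcal F$ of subsets whose union is $P$. Let $\mu(\mathcal P)$ be the maximum, over chains $Y\subseteq P$, of the least number of members of $\mathcal F$ needed to cover $Y$.

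**Lemma 8.** *From a chain system one can construct in polynomial time a split graph on $2|P|$ vertices, with $|\mathcal F|+\lceil\log|P|\rceil$ deterministic unit-weight actions, such that*
$$\mu(\mathcal P)\le\overline\nu^{\max}\le\mathrm{OPT}\le\mu(\mathcal P)+\lceil\log|P|\rceil .$$

*Proof.* Make $P$ a clique. For each $p\in P$, add a vertex $p'$ adjacent exactly to $I_p=\{q:q\preceq p\}$. Give the elements of $P$ distinct binary names of length $\lceil\log|P|\rceil$. There are two kinds of actions.

- The $j$th *bit action* intervenes on both $p$ and $p'$ for every $p$ whose $j$th bit is 1.
- The *set action* of $F\in\mathcal F$ intervenes on $\{p':p\in F\}$.

Together, the bit actions cut all edges except those of the form $pp'$. The edge $pp'$ is cut exactly by the set actions with $p\in F$.

For the lower bound, fix a chain $Y$. The sets $I_p$ for $p\in Y$ are nested, and $p$ belongs to none of the smaller ones. We can therefore order $P$ so that each such $I_p$ is an initial segment ending in $p$. Put the primed vertices last and orient all edges forward. This orientation is moral, and $p\to p'$ is covered for every $p\in Y$. Verifying it requires set actions that cover $Y$.

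For the upper bound, perform all bit actions. Call $p$ *open* if all its parents in $P$ belong to $I_p$. If $p$ is not open, it has a parent that is not adjacent to $p'$, which forces $p\to p'$. Of any two open elements, one is a parent of the other, so they are comparable. The open elements thus form a known chain, and at most $\mu(\mathcal P)$ set actions finish the search. ∎

The *product* of two chain systems has ground set $P_1\times P_2$ and sets $F_1\times F_2$. It is ordered lexicographically: $(x,y)\prec(x',y')$ if $x\prec x'$, or if $x=x'$ and $y\prec y'$. A subset is a chain exactly when its projection to $P_1$ and all its fibers in $P_2$ are chains.

### 4.2 Three gadgets

Fix integers $r\ge D\ge2$ and apply Theorem 3 to $\phi$ with $\delta=(rD)^{-2}$. Put $W=L\cup R$, so that $|W|=2|L|$. Order $W$ arbitrarily. Order $W\times\Sigma$ by $(v,a)\prec(v',a')$ if $v<v'$, so that its chains are the partial labelings.

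We use one consequence of soundness, obtained by choosing a random label from each nonempty list.

> $(*)$ Suppose $\phi$ is unsatisfiable and each vertex $v$ has a list $\Sigma_v$ of at most $D$ labels. Then at most a fraction $D^2\delta\le1/4$ of the edges $e=uv$ have $\pi_e(\Sigma_u)\cap\Sigma_v\ne\emptyset$.

**Conflicts.** The system $\mathcal P_1(\phi)$ has poset $L\times\Sigma$. A *conflict set* consists of at most $r$ pairs $(u_i,a_i)$ such that the $u_i$ have a common neighbor $v$ at which the values $\pi_{u_iv}(a_i)$ are pairwise distinct. The family consists of all conflict sets, including the singletons.

**Lemma 9.** *If $\phi$ is satisfiable, some chain of size $|L|$ meets every conflict set at most once. Otherwise every chain $Y$ is covered by at most $|Y|/r+r\delta|L|$ conflict sets.*

*Proof.* A satisfying labeling gives the first chain. For the second claim, remove conflict sets of size $r$ from $Y$ for as long as possible. In the remaining partial labeling $Y'$, each $v\in R$ receives fewer than $r$ distinct values. Giving $v$ its most frequent value satisfies at least $d|Y'|/r$ of the $d|L|$ edges. Hence $|Y'|\le r\delta|L|$, and we cover $Y'$ by singletons. ∎

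**Boxes.** The system $\mathcal P_2(\phi)$ has poset $(W\times\Sigma)^D$, ordered lexicographically. Identify $\Sigma$ with a subset of $\mathbb F_2^{\lceil\log|\Sigma|\rceil}$. A *test* is an edge $e=uv$ together with an affine map $h$ from this space to $\mathbb F_2$. It accepts the pairs
$$\{(u,a):h(\pi_e(a))=0\}\ \cup\ \{(v,b):h(b)=1\}.$$
For a uniformly random $h$, the values $h(b)$ are uniform and pairwise independent. By regularity, a random test accepts any fixed pair with probability $1/|W|$.

A *box* is the product of the accepted sets of $D$ tests, and the family consists of all boxes. A *random box* uses independent uniform tests. It contains any fixed element with probability $1/\ell$, where $\ell=|W|^D$.

**Lemma 10.** *If $\phi$ is satisfiable, some chain of size $\ell$ meets every box exactly once. Otherwise every chain meets a random box with probability at most $17\ln(2D)/D$.*

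*Proof.* Each test accepts exactly one pair of a satisfying labeling. The $D$th power of that labeling is the required chain.

Now suppose $\phi$ is unsatisfiable and let $Y$ be a chain. By enlarging $Y$, assume that it is nonempty and that the one-step continuations of each proper prefix occurring in $Y$ form a full labeling of $W$. Let $Z_j$ count the distinct length-$j$ prefixes in $Y$ accepted by the first $j$ tests. Then $Z_0=1$, the sequence is a martingale, and $Z_{j+1}\le2Z_j$. The box meets $Y$ exactly when $Z_D>0$.

Condition on the first $j<D$ tests and suppose $Z_j=z$ with $1\le z<D$. The surviving prefixes supply $z$ labelings, and hence lists of size at most $D$. By $(*)$, with probability at least $1/2$ the next edge $e=uv$ has $\pi_e(\Sigma_u)\cap\Sigma_v=\emptyset$. Given such an edge,
$$Z_{j+1}=\sum_{b\in\pi_e(\Sigma_u)}n_b\,(1-h(b))+\sum_{b\in\Sigma_v}n_b\,h(b),$$
where the $n_b$ are positive integers with total $2z$. Pairwise independence gives variance $\sum_b n_b^2/4\ge z/2$. Averaging over the edge, $\mathbb E(Z_{j+1}-z)^2\ge z/4$.

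Let $f(y)=y\ln y$, with $f(0)=0$. Since $f''\ge1/(2z)$ on $(0,2z]$,
$$\mathbb E f(Z_{j+1})\ge f(z)+\frac{\mathbb E(Z_{j+1}-z)^2}{4z}\ge f(z)+\frac1{16}.$$

Let $\theta$ be the first index $j$ with $Z_j=0$, $Z_j\ge D$ or $j=D$. Then $Z_\theta\le2D$. Optional stopping gives $\mathbb EZ_\theta=1$ and
$$\mathbb E\theta/16\le\mathbb Ef(Z_\theta)\le\ln(2D).$$
By Markov's inequality,
$$\Pr[Z_D>0]\le\Pr[Z_\theta\ge D]+\Pr[\theta=D]\le\frac{1+16\ln(2D)}{D}.\qquad ∎$$

**Covers.** The system $\mathcal P_3(\phi)$ has ground set $P_3=E\times\{\Delta\subseteq\Sigma:|\Delta|\le D\}$, with any total order. For $u\in L$, $v\in R$ and $a,b\in\Sigma$, its sets are
$$S_{u,a}=\{(e,\Delta):u\in e,\ \pi_e(a)\notin\Delta\},\qquad S_{v,b}=\{(e,\Delta):v\in e,\ b\in\Delta\}.$$
For $e=uv$ and any $a$, the two sets $S_{u,a}$ and $S_{v,\pi_e(a)}$ cover all elements $(e,\Delta)$.

**Lemma 11.** *If $\phi$ is satisfiable, $|W|$ sets cover $P_3$. Otherwise at least $D|W|/4$ sets are needed.*

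*Proof.* A satisfying labeling gives the first cover. Suppose that $\phi$ is unsatisfiable and that a cover uses fewer than $D|W|/4$ sets. Let $\Sigma_v$ be the labels it uses at $v$. The average of $|\Sigma_u|+|\Sigma_v|$ over edges is below $D/2$, so on at least half the edges both lists have size at most $D$.

On such an edge, the element $(e,\pi_e(\Sigma_u))$ can only be covered from $v$. Thus $\pi_e(\Sigma_u)\cap\Sigma_v\neq\emptyset$. Emptying the longer lists contradicts $(*)$. ∎

### 4.3 Multiplying the gaps

Satisfiability makes the first two gadgets expensive and the third cheap. To make the gaps multiply, we use two formulas and set
$$\mathcal P(\phi,\psi)=\mathcal P_1(\phi)\times\mathcal P_2(\phi)\times\mathcal P_3(\psi).$$
Let $L$ and $\ell$ refer to $\phi$, and let $W_\psi$ be the label cover vertex set for $\psi$. Define
$$g=\lceil\ln(rD)\rceil,\qquad M=|L|\,\ell\,|W_\psi|,\qquad\beta=\frac{20g^2M}{rD},\qquad\Gamma=\frac{rD^2}{80g^2}.$$

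**Lemma 12.** *If $\phi$ is satisfiable and $\psi$ is not, then $\mu(\mathcal P(\phi,\psi))\ge\Gamma\beta$. If $\psi$ is satisfiable and $\phi$ is not, then $\mu(\mathcal P(\phi,\psi))\le\frac{19}{20}\beta$.*

*Proof.* In the first case, take the chains $Y_1,Y_2$ of Lemmas 9 and 10. The chain $Y_1\times Y_2\times P_3$ consists of $|L|\ell$ copies of $P_3$, and each product set meets at most one copy. By Lemma 11, covering it takes at least $MD/4=\Gamma\beta$ sets.

In the second case, fix a chain and let $Y$ be its projection to $P_1\times P_2$. It has at most $|L|$ nonempty fibers, each a chain of size at most $\ell$.

For a box $Q$, let $J_Q\subseteq P_1$ be the chain of elements whose fiber meets $Q$. By Lemma 9, we can cover $Y\cap(P_1\times Q)$ with at most $|J_Q|/r+r\delta|L|$ products of a conflict set with $Q$. For a random box, Lemma 10 bounds the expectation of this number by
$$|L|\left(\frac{17\ln(2D)}{rD}+\frac1{rD^2}\right)\le\frac{18g|L|}{rD}.$$

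Do this for $g\ell$ independent boxes. An element of $Y$ is missed with probability at most $e^{-g}\le1/(rD)$, and we spend one more set on each missed element. The expected total is at most $19g^2|L|\ell/(rD)$, so some cover of $Y$ is this small. Multiply it by the cover of $P_3$ with $|W_\psi|$ sets. ∎

**Parameters.** For formulas of size at most $m$, put
$$D=\lceil\log m\rceil^t,\qquad r=D^\kappa,\qquad\Lambda=\log m\cdot\log D.$$
Here $t\geq 1$ is a constant integer with $(1+2/t)(2+\kappa-\varepsilon)<2+\kappa$. We assume throughout that $m$ is sufficiently large.

The label cover instances have size $2^{O(\Lambda)}$, and $d,|\Sigma|\le D^{O(1)}$. There are at most $|R|(d|\Sigma|+1)^r$ conflict sets and $(4|E||\Sigma|)^D$ boxes, and $|P_3|\le|E|(|\Sigma|+1)^D$. So the product has $2^{O(D\Lambda)}$ elements and $2^{O(r\Lambda)}$ sets, and can be written down in quasi-polynomial time.

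Since $\Lambda=O(D^{2/t})$ and $\Gamma=\Omega(D^{2+\kappa}/\log^2D)$, we have
$$\log n=O(D\Lambda)\quad\Longrightarrow\quad(\log n)^{2+\kappa-\varepsilon}=o(\Gamma).\tag{1}$$

**Theorem 5 (restated).** *A quasi-polynomial time $(\log n)^{2+\kappa-\varepsilon}$-estimate on the stated instances implies $\mathrm{NP}\subseteq\mathrm{QP}$.*

*Proof.* Apply Lemma 8 to $\mathcal P(\phi,\psi)$. Add isolated vertices until $\log n=\lceil c_0D\Lambda\rceil$, for a large constant $c_0$. Then $\log k\le c_0D^\kappa\Lambda\le\log^\kappa n$. Because $M\ge2^D$, the additive term in Lemma 8 is at most $\beta/20$.

Let $B$ be the estimate. If only $\phi$ is satisfiable, then $B\ge\overline\nu^{\max}\ge\Gamma\beta$. If only $\psi$ is satisfiable, then $\mathrm{OPT}\le\beta$, and (1) gives $B<\Gamma\beta$. Select $\phi$ when $B\ge\Gamma\beta$, and select $\psi$ otherwise. Whenever at least one of the two formulas is satisfiable, the selected one is.

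To decide whether a formula is satisfiable, apply this rule to the two restrictions of its first variable, and continue with the selected restriction. After at most $m$ steps we have an assignment. It satisfies the formula if any assignment does. ∎

**Remark.** Take instead $\kappa=1$ and $D=\lceil m^\eta\rceil$ for a small constant $\eta>0$. Then $\log n=O(D\log^2D)$. Under the Exponential Time Hypothesis, the same proof excludes estimates within $o(\log^3n/(\log\log n)^8)$.

For Theorem 7, we place many product systems side by side, exactly one of which is expensive. A small investment in the first round makes any one system cheap in the second. A good algorithm must therefore identify a short list containing the expensive system before it sees any data. Appendix A gives the proof.

## 5 A matching algorithm

We first describe all covered edge sets using polynomially many building blocks. We then optimize over this description greedily.

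### 5.1 Plans

Let $\mathcal Q$ consist of the nonempty sets $K\cap K'$, where $K$ and $K'$ are maximal cliques of $H$, possibly equal. Since $H$ is chordal, it has at most $n$ maximal cliques, and $\mathcal Q$ can be listed in polynomial time.

A *state* is a pair $(U,p)$. Here $U$ is a component of $H$, or of $H-Q$ for some $Q\in\mathcal Q$, and $p\in N(U)\cup\{\bot\}$.

A *block* at this state specifies a clique $Q\in\mathcal Q$ with $N(U)\subsetneq Q\subseteq N(U)\cup U$. It also specifies vertices $s,z$ in $X=Q\cap U$, which are distinct unless $|X|=1$.

- The block has one *child* state $(U',p')$ for each component $U'$ of $H[U\setminus X]$. We set $p'=z$ if $N(U')=Q$, and $p'=\bot$ otherwise. Each $U'$ is a component of $H-Q$.
- An *ordering* of the block lists $X$ from $s$ to $z$. Its *edges* are the consecutive pairs, together with $ps$ if $p\ne\bot$.

There are $n^{O(1)}$ states and blocks.

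A *partial plan* of *type* $(\omega,\mathcal Z)$ is a tree obtained by starting from the state $\omega$ and repeatedly expanding a state by a block. The set $\mathcal Z$ consists of the states left unexpanded. States on different branches have disjoint vertex sets.

A *plan* consists of a partial plan of type $((U,\bot),\emptyset)$ for each component $U$ of $H$. Its sets $X$ partition the vertices, so it has at most $n$ blocks. A plan or partial plan is *ordered* if each block has an ordering, and its edges are then those of its blocks.

**Lemma 13.** *The edges of an ordered plan lie in $C(G)$ for a moral orientation $G$ that can be found in polynomial time. Conversely, for every moral orientation $G$, some ordered plan has all of $C(G)$ among its edges.*

The proof is in Appendix A.

### 5.2 Recursive greedy against an online algorithm

For an edge sequence $\sigma$, let $x(\sigma)$ be the vector of Theorem 2. Define the *gain* of appending a sequence $\tau$, and the *residual cost* of an edge set $T$, by
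$$\gamma(\tau\mid\sigma)=w\cdot\big(x(\sigma\tau)-x(\sigma)\big),\qquad\rho(T\mid\sigma)=\min\{w\cdot y:\ y\ge0,\ x(\sigma)+y\text{ serves }T\}.$$
Residual cost is subadditive in $T$ and does not increase when $\sigma$ is extended. For a single edge, $\rho(\{e\}\mid\sigma)\le\gamma(e\mid\sigma)$.

**Lemma 14.** *Let $\tau=\tau_1\cdots\tau_q$ and $\sigma_i=\sigma\tau_1\cdots\tau_{i-1}$. If $\rho(T_i\mid\sigma_i)\le a\,\gamma(\tau_i\mid\sigma_i)$ for every $i$, then $\rho(\bigcup_iT_i\mid\sigma)\le(a+1)\,\gamma(\tau\mid\sigma)$.*

*Proof.* First raise $x(\sigma)$ to $x(\sigma\tau)$, at cost $\gamma(\tau\mid\sigma)$. Serving each $T_i$ then costs at most $\rho(T_i\mid\sigma_i)$ more. The gains of the $\tau_i$ sum to $\gamma(\tau\mid\sigma)$. ∎

The subroutine **BlockGreedy** takes a block and a history $\sigma$. It first outputs $ps$ if $p\neq\bot$. It then builds a maximal matching on $X$, excluding the pair $sz$ when $|X|\ge3$. At each step it outputs the available pair with the largest current gain.

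**Lemma 15.** *The output $\tau$ of BlockGreedy lies in the edge set of some ordering of the block. The edge set $T$ of any ordering of the block satisfies $\rho(T\mid\sigma)\le5\,\gamma(\tau\mid\sigma)$.*

*Proof.* The first claim is immediate when $|X|\le2$. Otherwise start with $s$ followed by its partner, if any, and end with $z$ preceded by its partner, if any. Keep the other matched pairs consecutive.

For the second claim, assign each consecutive pair in $T$ to the first matching edge that it intersects. Such an edge exists by maximality. Each matching edge receives at most four pairs, and all of them were available when it was chosen. Their joint residual cost at that time is thus at most four times its gain. Assign $ps$ to itself and apply Lemma 14 with $a=4$. ∎

**Algorithm 1: PlanGreedy$(\omega,\mathcal Z,j,\sigma)$.**

*Output:* a partial plan of type $(\omega,\mathcal Z)$ and an edge sequence, or failure.

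1. If $\mathcal Z=\{\omega\}$, return the partial plan with no blocks and the empty sequence. Otherwise, if $j=0$, fail.
2. For each block $b$ at a state $\omega_b\notin\mathcal Z$, with children $\omega_1,\dots,\omega_q$:
   - Let $\mathcal Z_i$ be the states of $\mathcal Z$ whose vertex sets lie inside that of $\omega_i$. Let $\mathcal Z_0$ be the remaining states of $\mathcal Z$.
   - Run BlockGreedy on $b$. Then run PlanGreedy with parameter $j-1$ on $(\omega,\mathcal Z_0\cup\{\omega_b\})$ and on each $(\omega_i,\mathcal Z_i)$. Each call uses $\sigma$ extended by the preceding outputs for this $b$.
   - If no call fails, join the partial plans at $b$ and concatenate the sequences to form a candidate.
3. Return the candidate of largest gain, or fail if there is none.

By induction, a returned partial plan has the required type. By Lemma 15, it can be ordered so that its edges include the returned sequence.

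**Lemma 16.** *Suppose an ordered partial plan of type $(\omega,\mathcal Z)$ has fewer than $2^j$ blocks and edge set $T$. Then, for every $\sigma$, PlanGreedy succeeds and its sequence $\tau$ satisfies $\rho(T\mid\sigma)\le(j+5)\,\gamma(\tau\mid\sigma)$.*

*Proof.* The claim is immediate if there are no blocks. Otherwise $j\ge1$ and $\mathcal Z\ne\{\omega\}$. Let $b$ be a centroid of the tree of blocks. Removing it leaves a part above $b$ and a part at each child, possibly empty, each with fewer than $2^{j-1}$ blocks.

These parts have exactly the types that Step 2 uses for $b$. By induction and Lemma 15, all calls for $b$ succeed and meet the hypothesis of Lemma 14 with $a=j+4$. So this candidate satisfies the claim, and the returned candidate has at least its gain. ∎

**Theorem 6 (restated).** *In quasi-polynomial time one can find $\widehat G$ and $B$ with $\overline\nu^{\max}\le B\le O(\log^2n\log k)\,\overline\nu(\widehat G)$.*

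*Proof.* Set $j=\lceil\log(n+1)\rceil$. Run PlanGreedy on the type $((U,\bot),\emptyset)$ for each component $U$ of $H$ in turn, starting with the empty history and extending it after each call. Let $\tau$ be the combined sequence. Lemma 13 gives a DAG $\widehat G$ whose covered edges include those of $\tau$.

For every $G$ in the class, Lemmas 13, 14 and 16 and Theorem 2 give
$$\lambda(C(G))\le(j+6)\;w\cdot x(\tau)\le O(\log n\log k)\,\lambda(C(\widehat G)).$$
Let $B$ be the middle expression multiplied by the $O(\log n)$ factor of Theorem 1. That theorem gives both required inequalities.

Each call makes $n^{O(1)}$ recursive calls, the depth is $O(\log n)$, and all histories have polynomial length. This gives the running time. ∎

## 6 Conclusion and discussion

With at most $n$ off-target actions, the verification cost of one DAG can be approximated within a logarithmic factor. For the largest such cost in an equivalence class, the best exponent of $\log n$ attainable in quasi-polynomial time is exactly 3, unless $\mathrm{NP}\subseteq\mathrm{QP}$. The lower bound also applies to announced search budgets and, unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, to two-round designs.

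We proved a matching upper bound only for $\overline\nu^{\max}$. Combining Theorem 6 with the search guarantee of [CSU24] as a black box gives a sufficient search budget within $O(\log^6n\log k)$ of $\overline\nu^{\max}$.

**Open directions.** We do not know whether the ratio of Theorem 6 can be attained in polynomial time. Our hard instances also use actions that affect many vertices. It would be useful to determine the right ratio when each action affects only a few.

## A Deferred proofs

### Proof of Lemma 13

**From plans to orientations.** List the blocks with ancestors first, list each block in its given order, and orient all edges forward. For a block at $(U,p)$, the vertices of $N(U)$ lie in ancestor blocks and those of $U\setminus X$ lie in descendant blocks. Hence the parents of $v\in X$ are $N(U)$ and the earlier vertices of $X$.

These parent sets are cliques, so the orientation is moral. Consecutive pairs in $X$ are covered. If a child has $N(U')=Q$, its first vertex $s'$ has $\mathrm{Pa}(s')=Q=\mathrm{Pa}(z)\cup\{z\}$. So $zs'$ is covered too.

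**From orientations to plans.** Fix a moral orientation $G$. Call a connected set $U$ *closed* if every edge between $N(U)$ and $U$ points into $U$. The components of $H$ are closed.

If $U$ is closed and $s$ is a source of $G[U]$, then $\mathrm{Pa}(s)=N(U)$. To see this, take $y\in N(U)$ and a shortest path from $s$ to $y$ in $H[U\cup\{y\}]$. If its length were at least two, both end edges would point inward. This induced path would then contain a v-structure.

Given a state whose set $U$ is closed, we construct a block. Put $Q_0=N(U)$, let $s_1$ be a source of $G[U]$, and write $Q_j=Q_0\cup\{s_1,\dots,s_j\}$. We maintain $\mathrm{Pa}(s_j)=Q_{j-1}$. Consequently $Q_j$ is a clique, and all components of $H[U\setminus Q_j]$ are closed.

Stop at the first $j\ge1$ with $Q_j\in\mathcal Q$. If we do not stop, $Q_j$ is not a maximal clique, so it has a common neighbor $y$. As $y$ is adjacent to $s_1$ and lies outside $N(U)$, it belongs to $U$. Its component $U'$ in $H[U\setminus Q_j]$ has $N(U')=Q_j$. Taking a source of $G[U']$ as $s_{j+1}$ preserves the invariant.

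This gives a block, ordered as $s_1,s_2,\dots$, whose children are closed. Recursing produces an ordered plan.

It remains to show that every covered arc $u\to v$ is an edge of this plan. The vertex $u$ must be the last vertex of the clique $\mathrm{Pa}(v)$. If $v$ is not first in its block, then $u$ immediately precedes it and we are done.

Otherwise $v$ is first in a block at some state $(U,p)$, and $N(U)=\mathrm{Pa}(u)\cup\{u\}$. So $u$ is a vertex $s_i$ of an ancestor block, and $N(U)=Q_i$ in that block's notation. In particular, $U$ is a component of $H-Q_i$.

Suppose $u$ is not last in that block. Then $s_{i+1}\notin U$ and $v\in U$ are common neighbors of $Q_i$ in different components of $H-Q_i$. Maximal cliques containing $Q_i\cup\{s_{i+1}\}$ and $Q_i\cup\{v\}$ intersect exactly in $Q_i$. Thus $Q_i\in\mathcal Q$, contrary to the stopping rule.

Hence $u$ is last, and $(U,p)$ is a child of its block with $p=u$. So $uv$ is an edge of the plan. ∎

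### Proof of Theorem 7

SAT reduces in randomized polynomial time to finding the solution of a formula $\Phi$ with exactly one satisfying assignment [VV86]. We maintain a list of distinct assignment prefixes of equal length, one of which is correct. At each step we extend every prefix in both ways and use the two-round algorithm to shorten the list.

For the $i$th prefix, let $\phi_i$ say that $\Phi$ holds and the assignment has this prefix. Let $\psi_i$ say that $\Phi$ holds and the assignment does not have it. Form $\mathcal P^{(i)}=\mathcal P(\phi_i,\psi_i)$, with threshold $\beta_i$, using common parameters from Section 4.3 with $\kappa=1$. By Lemma 12, the correct index $i^*$ has $\mu(\mathcal P^{(i^*)})\ge\Gamma\beta_{i^*}$. Every other index has $\mu(\mathcal P^{(i)})\le\beta_i$.

Fix an integer $N=2^{O(D\Lambda)}$ that bounds $\Gamma$, every possible $\beta_i$, and the numbers of elements and sets in every possible $\mathcal P^{(i)}$. Put $K=2N^2$. We show how to reduce a list of at most $4N^4$ prefixes to at most $2N^4$ while keeping the correct one. Iterating then proves the theorem.

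**The instance.** Let $P$ be the disjoint union of the posets, with elements of different systems incomparable. Make $P$ a clique. Attach to each $p$ a path $p=p^0,p^1,\dots,p^{K^2}$, and join all its vertices to every $q\prec p$. The graph is chordal, since the new vertices can be eliminated simplicially from the far ends of the paths. The actions are as follows.

- Bit actions are as in Lemma 8, but intervene on whole paths. Each has weight $1/N$, so together they cost at most 1. They cut exactly the edges outside the paths.
- A set $F$ of system $i$ gives an action of weight $1/\beta_i$. It intervenes on the odd-indexed vertices of the paths of all $p\in F$.
- Each path vertex has a single-vertex action of weight $1/(NK)$.

After adding isolated vertices, $k\le n$ and $\log n=O(D\Lambda)$.

**A cheap policy.** In round one, perform all bit actions. Also intervene individually on $p^K,p^{2K},\dots,p^{K^2}$ for every $p$ in system $i^*$. This costs at most 2.

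As in Lemma 8, the path of every non-open element is forced to point away from the clique. The open elements form a chain, so they lie in a single system $i$. If $i\ne i^*$, set actions finish at cost at most 1.

If $i=i^*$, note that each path is induced and so is oriented away from a unique source. Its unoriented edges now lie in one segment, and at most $K$ further single-vertex actions orient them. The second round again costs at most 1. Hence $\mathrm{OPT}_2\le3$. By (1), the assumed algorithm always pays less than $\Gamma$.

**The first round must use system $i^*$.** Suppose it contains no set action or single-vertex action of that system. Take a chain $Y$ there whose cover number is at least $\Gamma\beta_{i^*}$, and order $P$ as in Lemma 8. Replace each $p\in Y$ in this order by its whole path, listed outward from an arbitrary source. Put the remaining path vertices last, listed outward from the clique.

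Every choice of sources gives a moral orientation. These orientations agree on all edges cut in round one, so the algorithm chooses the same second batch for all of them. Each edge on a path of $Y$ is covered in one of them, namely when it is incident to the source. The second batch must therefore cut all these edges.

A path cut by no set action requires at least $K^2/2$ single-vertex actions, at cost $K/(2N)=N\ge\Gamma$. If there is no such path, the set actions cover $Y$ and cost at least $\Gamma$. Either case is a contradiction.

Finally, the first batch costs less than $\Gamma$ and every action has weight at least $1/(NK)$. So it uses set or single-vertex actions from at most $\Gamma NK\le2N^4$ systems. We compute this batch from the instance and keep the prefixes of those systems. ∎
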